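# Learning Residual ReLU Generators of Any Depth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a deep generative network can be learned efficiently from its samples. Chen, Li and Li proved that very small ReLU generators are already hard for statistical query algorithms, and asked whether smoothed analysis offers a way around this. We give a positive answer for residual generators whose output map has full column rank. The depth and the weights are otherwise arbitrary, only the biases are perturbed, and the error is measured in total variation. The running time, in exact real arithmetic, is polynomial in the dimension, the Lipschitz constant, the inverse perturbation size and the inverse accuracy. Its exponent does not depend on the depth. Section 1 presents the problem. Section 2 shows that the quadratic equations satisfied by the samples describe almost all of the support. Section 3 turns these equations into a sampler.

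## 1 Introduction

Many generative models draw $z$ from the standard Gaussian measure $\gamma$ on $\mathbb R^d$ and output $g(z)\in\mathbb R^D$, where $g$ is a deep ReLU network. Even if the data truly come from such a network, little is known about how to learn their law $g_\#\gamma$ in polynomial time.

Efficient algorithms exist for a single layer (Wu et al., 2019; Lei et al., 2020). Results for several layers use sparse random threshold networks (Arora et al., 2014), or sparse coding assumptions together with observations at every resolution (Allen-Zhu and Li, 2023). For polynomial generators that are quadratic, or have constant degree and low rank, Chen et al. (2023) give efficient algorithms when the parameters are randomly perturbed and the output dimension is large enough. In the other direction, Chen et al. (2022) prove a superpolynomial statistical query lower bound for ReLU generators with one hidden layer. They leave open whether similar smoothed assumptions make ReLU generators learnable.

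We study this question for networks with skip connections. Order the hidden units as $1,\dots,k$, and let

$$
u_i=\langle w_i,(z,h_1,\dots,h_{i-1})\rangle+b_i,\qquad h_i=\max(u_i,0),\qquad g(z)=A\begin{pmatrix}z\\ h\end{pmatrix}+c. \tag{1}
$$

The depth can be as large as $k$. We say that $g$ has **full rank** if $A\in\mathbb R^{D\times(d+k)}$ is injective. The main example is the residual network

$$
x_0=V_0z,\qquad x_\ell=x_{\ell-1}+V_\ell\,\mathrm{relu}(W_\ell x_{\ell-1}+b^{(\ell)}),\qquad g(z)=x_L, \tag{2}
$$

for which $A=[V_0\ \cdots\ V_L]$. Once $D\ge d+k$, it has full rank for almost every choice of weights. The learner sees only $g(z)$. The latent variables, the activations, the wiring and $A$ are all hidden.

The image of a ReLU generator lies in a finite union of planes of dimension at most $d$. When $d<D$, an arbitrarily small random translation makes its law singular to the original one (Arjovsky and Bottou, 2017). Learning in total variation therefore requires finding these planes exactly. Yet there can be exponentially many, and a new sample will often lie on a plane that contains no training point. This leaves three questions:

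- How can polynomially many samples determine planes that they never visit?
- How can the latent variable be recovered without first recovering the network?
- How can new points be produced that lie exactly on the support and have the right law?

We answer all three, and obtain the following result (Corollary 3.1). *Suppose that $g$ has full rank, its preactivations are $B$-Lipschitz, and its biases are independently perturbed at scale $\rho$. Then $g_\#\gamma$ can be learned to total variation error $\epsilon$ in time $\mathrm{poly}(D,B,1/\rho,1/\epsilon)$.* We know of no earlier polynomial guarantee for ReLU generators with unbounded depth and nonrandom weights. The closest uses of a full rank output map are by Ge et al. (2019) and Bakshi et al. (2019), who treat one hidden layer with observed inputs.

The algorithm uses exact samples, and returns a sampler instead of the original weights. It does not cover general networks without skip connections. Appendix B discusses these limits.

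## 2 The equations of the support

For a pattern $p\in\{0,1\}^k$, replace $h_i=\max(u_i,0)$ by $h_i=p_iu_i$ in (1). This gives affine maps $u_i^p$ and $g_p$. The **region** $R_p$ is the open convex polyhedron on which $u_i^p>0$ whenever $p_i=1$ and $u_i^p<0$ whenever $p_i=0$. On its closure we have $g=g_p$. We write $T_p$ for the range of $\nabla g_p$, which has dimension $d$. The **kink** of unit $i$ is $Z_i=\{z:u_i(z)=0\}$. The word "mass" always refers to $\gamma$, and $B(z,r)$ is a closed ball.

### 2.1 Transversal kinks

We will move across the support one kink at a time. For this, it must be much rarer to be near two kinks than near one.

**Definition 2.1.** Let $K\ge1$. The generator is **$K$-transversal** if for all $r>0$,

$$
\gamma\{z: B(z,r)\text{ meets some }Z_i\}\le Kr^{1/2},
$$

$$
\gamma\{z: B(z,r)\text{ meets both }Z_i\text{ and }Z_j\text{ for some }i\ne j\}\le Kr^{3/2}.
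$$

Random biases provide this property, whatever the weights are. The next lemma is a quantitative counterpart of transversality under random translations (Arjovsky and Bottou, 2017, Lemma 2). Hanin and Rolnick (2019) use random biases in a similar way to bound the distance to the nearest kink.

Let $\kappa(z)$ be the largest value of $|\nabla u_j^p|$ over all units $j$ and all nonempty regions whose pattern differs from that of $z$ in at most one place. If the preactivations are $B$-Lipschitz, then $\kappa\le B$.

**Lemma 1.** *Fix the weights, and let the biases be independent with densities at most $1/\rho$. Suppose that $\mathbb E_{b,z}\,\kappa(z)^8\le B^8$. Then with probability at least $1-\epsilon$, the generator is $K$-transversal with $K=90(1+2kB/\rho)^2/\epsilon$.*

*Proof.* See Appendix A. ∎

From now on $g$ is a fixed $K$-transversal generator of full rank, and $\epsilon\in(0,1)$. Its kinks are null sets, so the union of its regions is dense.

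We write $X\lesssim Y$, or $X=O(Y)$, when $|X|\le(2DK/\epsilon)^CY$ for an absolute constant $C$. "With high probability" means with probability at least $1-\epsilon/100$. By Markov's inequality, a nonnegative quantity with expectation $O(Y)$ is $O(Y)$ with high probability. We will intersect fewer than a hundred such events.

**Definition 2.2.** Suppose that some regions have been declared bad. A point $z$ is **$r$-safe** if $B(z,r)$ meets the kink of at most one unit and meets no bad region.

For independent $z,z'\sim\gamma$, we use the Maurey–Pisier interpolation $z_t=z\cos t+z'\sin t$ (Pisier, 1986). Each $z_t$ has law $\gamma$.

**Lemma 2.** *Let the bad regions have total mass $\beta$, and let $0<r\le1$.*

1. *The points that are not $r$-safe have mass $O(r^{3/2}+\beta^{1/2})$.*
2. *If $\beta\lesssim r^3$, then with probability $1-O(r^{1/4})$ we have $|z|+|z'|\le r^{-1/4}$, and every $z_t$ with $0\le t\le\pi/2$ is $r$-safe.*

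**Lemma 3.** *Let $f$ be a vector-valued map that is affine on each region, with $\gamma(|f|>\lambda)\le\beta\le 1$. For $0<r\le1$, we have $\|\nabla f\|\lesssim\lambda/r$ outside a set of mass $O(r^{1/2}+\beta^{1/2})$.*

*Proofs.* See Appendix A. ∎

### 2.2 The quadric theorems

Draw $N$ samples. Let $\mathcal Q$ be the space of polynomials on $\mathbb R^D$ of degree at most two that vanish on all of them. A basis of $\mathcal Q$ is found by linear algebra. We call a region $R_p$ **covered** if every $q\in\mathcal Q$ vanishes on the whole plane $g_p(\mathbb R^d)$.

**Theorem 2.1.** *The expected total mass of the uncovered regions is at most $\binom{D+2}{2}/(N+1)$.*

*Proof.* Let $\psi(x)$ be the vector of the $\binom{D+2}2$ monomials of degree at most two. A point $x$ is a common zero of $\mathcal Q$ exactly when $\psi(x)$ is in the span of the monomial vectors of the samples. Among any $N+1$ such vectors, at most $\binom{D+2}2$ lie outside the span of the others. By exchangeability, a fresh sample fails to be a common zero with probability at most $\binom{D+2}2/(N+1)$.

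If $R_p$ is uncovered, then $q\circ g_p$ is a nonzero polynomial for some $q\in\mathcal Q$. So for almost every $z\in R_p$, the point $g(z)$ is not a common zero. ∎

To see how much these equations tell us, define

$$
T(x)=\{v\in\mathbb R^D:\langle\nabla q(x),v\rangle=0\text{ for all }q\in\mathcal Q\}.
$$

We call $x$ **singular** if $\dim T(x)>d$.

Differentiating fitted polynomials to find planes comes from generalized PCA (Vidal et al., 2005), where the degree grows with the number of planes. Here degree two suffices because $h_i(h_i-u_i)=0$. This identity is familiar from the verification of known networks (Raghunathan et al., 2018).

**Theorem 2.2.** *Let $x=g(z)$.*

1. *If $z$ lies in a covered region $R_p$, then $T(x)=T_p$.*
2. *Suppose that $z$ lies on the kink of exactly one unit, and that the two adjacent regions $R_p,R_{p'}$ are covered. Then $T(x)=T_p+T_{p'}$ has dimension $d+1$. The space $T_p\cap T_{p'}$ consists of the directions tangent to the image of the kink, and*

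$$
\{v\in T(x): v^\top(\nabla^2q)v=0\text{ for all }q\in\mathcal Q\}=T_p\cup T_{p'}. \tag{3}
$$

*Proof.* Using a left inverse of $A$, regard $z$, $h$ and $u$ as affine functions on $\mathbb R^D$. Then $\mathcal Q$ contains the affine equations of $c+\operatorname{range}A$, as well as the polynomials $q_j=h_j(h_j-u_j)$.

Let $v\in T(x)$. The affine equations give $v=A(\zeta,\eta)$ for some $\zeta\in\mathbb R^d$ and $\eta\in\mathbb R^k$. Since $2h_j-u_j=|u_j|$ at $x$, the equation coming from $q_j$ is

$$
|u_j|\,\eta_j=h_j\,\langle w_j,(\zeta,\eta_1,\dots,\eta_{j-1})\rangle.
$$

Whenever $u_j\neq0$, this determines $\eta_j$ from the earlier coordinates. In the first case we get $\dim T(x)\le d$. Since $R_p$ is covered, $T_p\subseteq T(x)$, and equality follows.

In the second case, let $i$ be the vanishing unit, with $p_i=0$ and $p'_i=1$. Near $z$, the function $u_i$ is affine. Its gradient $n$ is nonzero because $Z_i$ is null. A vector of $T(x)$ is determined by $(\zeta,\eta_i)$. Moreover, $T(x)$ contains $T_p$ and $T_{p'}$, which in these coordinates are the distinct hyperplanes $\eta_i=0$ and $\eta_i=\langle n,\zeta\rangle$. This proves the claims about their sum and intersection. Finally,

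$$
v^\top(\nabla^2q_i)v=2\eta_i(\eta_i-\langle n,\zeta\rangle)
$$

gives one inclusion in (3). The other holds because both regions are covered. ∎

So $\mathcal Q$ tells us which plane we are on, where we hit a kink, and which plane lies beyond it. We never need to single out the $q_j$ inside $\mathcal Q$, which may contain many other equations.

Singular points on a line can be computed. Sum $\nabla q\,\nabla q^\top$ over a basis of $\mathcal Q$, and evaluate at $x+\tau v$. The sum of the principal minors of order $D-d$ of this matrix is, up to sign, a coefficient of its characteristic polynomial. It has degree at most $2D$ in $\tau$, and vanishes exactly at the singular points.

## 3 Towards a sampler

Two things are still missing. The equations say nothing about the density, and at a kink they do not say which half of the next plane belongs to the support. An approximation to the latent variable will supply both.

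Let $\alpha$ be smaller than a suitable fixed power of $\epsilon/(2DK)$, and set

$$
a=\alpha^{16},\qquad s=a^{72},\qquad N=\lceil s^{-138}\rceil,\qquad R=100d/\epsilon .
$$

We make no attempt to optimize these exponents.

Let $\bar x$ and $\Sigma$ be the empirical mean and covariance of the $N$ samples that define $\mathcal Q$. The whitened version of $x$ is $y=\Sigma^{-1/2}(x-\bar x)$, using the pseudoinverse if necessary. We write $y(z)$ for the whitened version of $g(z)$. Whitening removes all dependence on the conditioning of $A$.

**Lemma 4.** *There are $\Pi$ and $\bar z$ such that $z=\Pi y(z)+\bar z$ on every covered region, and with high probability $\|\Pi\|_F^2+|\bar z|^2\le R$. For each fixed $\lambda\in[1,\sqrt N]$, with high probability $\gamma(|y|>\lambda)\lesssim\lambda^{-2}$.*

*Proof.* See Appendix A. ∎

We condition on these conclusions for $\lambda=1/(2s)$ and $\lambda=a^{-2}$, and on the uncovered mass being $O(1/N)$.

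### 3.1 Learning lengths with a discriminator

Within one region, the density is proportional to $e^{-|z|^2/2}$, and $|z|^2$ is a quadratic function of $y$. We learn it by discriminating samples from slightly moved copies, as in conditional noise-contrastive estimation (Ceylan and Gutmann, 2018). Theorem 2.2 lets us keep both points in the same region.

Take $N$ fresh samples. Discard a sample $x$ if $\dim T(x)\ne d$. Otherwise let $x'=x+v$, where $v\in T(x)$ is uniform on the sphere of radius $s^2$ in whitened coordinates. Whitening is injective on $T(x)$, because $\mathcal Q$ contains the equations of the affine hull of the first batch. Keep the pair if the segment $[x,x']$ has no singular point and $|y|,|y'|\le1/s$.

For $\theta=(M,m)$ with $M\succeq0$ and $\|M\|_F^2+|m|^2\le R^2$, define

$$
U_\theta(y)=\tfrac12y^\top My+\langle m,y\rangle,\qquad \Delta_\theta=U_\theta(y')-U_\theta(y),\qquad \hat L(\theta)=\frac1N\sum_{\text{kept pairs}}\ell(\Delta_\theta),
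$$

where $\ell(t)=\log(1+e^{-t})$. On kept pairs, $|\Delta_\theta|\le 2Rs\le1$.

Local lengths cannot distinguish the latent space from a folded copy of it. As in maximum variance unfolding (Weinberger and Saul, 2006), we exclude folding by asking for a large spread. For independent whitened samples $y_1,y_2$, let

$$
S(M)=\tfrac12\,\mathbb E\left[(y_1-y_2)^\top M(y_1-y_2)\,\mathbf 1\{|y_1|,|y_2|\le a^{-2}\}\right],
$$

and let $\hat S$ be its empirical version on $N$ fresh pairs. Let $\hat\theta=(\hat M,\hat m)$ minimize, to within $1/N$, the convex function

$$
\hat L(\theta)+\max\{0,\ d-a-\hat S(M)\}. \tag{4}
$$

**Theorem 3.1.** *Let $\phi(z)=\hat M^{1/2}y(z)$. Except with probability $\epsilon/10$, we have $S(\hat M)\ge d-O(a)$, and*

$$
\|\nabla\phi^\top\nabla\phi-I\|\le s
$$

*outside regions of total mass $O(s)$.*

*Proof.* We first compare our pairs with ideal ones. For $z$ in a covered region $R_p$, the move $v$ corresponds to a latent move $\zeta$ with $|\zeta|\le\|\Pi\|s^2\le1$. The law of $\zeta$ is symmetric and depends only on $p$. The ideal rule keeps the pair if $R_p$ is covered, $z+\zeta\in R_p$, and $|y|,|y'|\le1/s$. By convexity of $R_p$ and Theorem 2.2, every such pair is also kept by the algorithm.

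Conversely, suppose that the algorithm keeps a pair whose segment leaves a covered region $R_p$. Put $r_0=N^{-1/3}$, and declare the uncovered regions bad. Among the points $z+t\zeta$ with $t\in\{0,r_0,2r_0,\dots\}$, take the last one before the exit. It is not $2r_0$-safe, since otherwise the image of the exit point would be singular by Theorem 2.2.

For fixed $t\le1$, consider the event that $z$ and $z+t\zeta$ lie in the same covered region and $|y|\le1/s$. On this event $|\zeta|(|z|+|\zeta|)\lesssim s$. Translating within each region shows that the law of $z+t\zeta$, restricted to this event, is at most $2\gamma$. By Lemma 2 and a union bound over $t$, the two rules differ with probability

$$
O\left(N^{-1}+r_0^{-1}(r_0^{3/2}+N^{-1/2})\right)=O(N^{-1/6}).
$$

Let $\nu$ be the subprobability law of the ideal pairs $(z,\tilde z)$, where $\tilde z=z+\zeta$, and let $L(\theta)=\int\ell(\Delta_\theta)\,d\nu$. The loss is a bounded Lipschitz function of a linear function of $\theta$. Symmetrization and contraction therefore give $\mathbb E\sup_\theta|\hat L-\mathbb E\hat L|\lesssim N^{-1/2}$. Hence, with high probability,

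$$
\sup_\theta|\hat L(\theta)-L(\theta)|\lesssim N^{-1/6}. \tag{5}
$$

Next, let $\theta^*=(M^*,m^*)=(\Pi^\top\Pi,\Pi^\top\bar z)$. It is feasible by Lemma 4, and $\Delta_{\theta^*}=(|\tilde z|^2-|z|^2)/2$ on ideal pairs. The measure $\nu$ is $e^{-|z|^2/2}$ times a measure that is invariant under exchanging $z$ and $\tilde z$. The function

$$
e^{-|z|^2/2}\,\ell'(\Delta_{\theta^*})=-\frac{1}{e^{|z|^2/2}+e^{|\tilde z|^2/2}}
$$

is symmetric, while $\Delta_\theta-\Delta_{\theta^*}$ is antisymmetric. So the first-order term of $L$ at $\theta^*$ vanishes. Since $\ell''\ge 2/11$ on $[-1,1]$,

$$
L(\theta)-L(\theta^*)\ge\frac1{11}\int(\Delta_\theta-\Delta_{\theta^*})^2\,d\nu. \tag{6}
$$

On covered regions, $(y_1-y_2)^\top M^*(y_1-y_2)=|z_1-z_2|^2$. Uncovered or truncated pairs have probability $O(a^4)$, so Cauchy–Schwarz gives $S(M^*)\ge d-O(a^2)$. Since $S$ is linear in $M$, with high probability $\sup_M|\hat S-S|\lesssim a^{-4}N^{-1/2}$. The penalty in (4) thus vanishes at $\theta^*$. Comparing $\hat\theta$ with $\theta^*$ and using (5) and (6), we get

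$$
S(\hat M)\ge d-O(a),\qquad \int(\Delta_{\hat\theta}-\Delta_{\theta^*})^2\,d\nu\lesssim N^{-1/6}. \tag{7}
$$

Finally, write $J=\nabla y(z)$. Let $\mathcal G$ be the set of $z$ for which $B(z,\|\Pi\|s^2)$ lies in a covered region, $|y|\le1/(2s)$, and $\|J\|\lesssim s^{-3}$. Its complement has mass $O(s)$, by Definition 2.1, Lemma 4, and Lemma 3 with $r=s^2$.

For $z\in\mathcal G$ every move is kept. As a function of the whitened move $v$, the difference $\Delta_{\hat\theta}-\Delta_{\theta^*}$ is a linear term plus $\frac12v^\top Hv$. Here $H$ is the restriction of the form $\hat M-M^*$ to the range of $J$. The two terms are orthogonal on the sphere, and

$$
\mathbb E_v(v^\top Hv)^2=s^8\,\frac{(\operatorname{tr}H)^2+2\|H\|_F^2}{d(d+2)}.
$$

Since $\Pi J=I$, we have $\|J^\top\hat MJ-I\|\le\|J\|^2\|H\|_F$. Thus (7) gives

$$
\int_{\mathcal G}\|J^\top\hat MJ-I\|^2\,d\gamma\lesssim s^{-20}N^{-1/6}\le s^3 .
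$$

Markov's inequality finishes the proof, since $\nabla\phi$ is constant on each region. ∎

### 3.2 From lengths to latent variables

A $1$-Lipschitz map of a standard Gaussian has variance at most $d$, with equality only for affine isometries. We need a stable form of this fact that ignores the exceptional regions, where $\phi$ may be arbitrarily steep.

Let $\tilde\phi$ be the projection of $\phi$ onto the centered ball of radius $\sqrt R\,a^{-2}$. Then $\tilde\phi=\phi$ whenever $|y|\le a^{-2}$. On $N$ fresh samples, compute the empirical mean $\hat\mu$ and covariance of $\tilde\phi$. Let the rows of $P$ be the top $d$ orthonormal eigenvectors. Our **encoder** is the affine map

$$
\mathcal E(x)=P\left(\hat M^{1/2}\Sigma^{-1/2}(x-\bar x)-\hat\mu\right).
$$

**Theorem 3.2.** *Given the conclusion of Theorem 3.1, with high probability there is an orthogonal matrix $\Omega$ such that*

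$$
\gamma\{z:|\mathcal E(g(z))-\Omega z|>\alpha\}\lesssim\alpha. \tag{8}
$$

*Proof.* Declare bad the exceptional regions of Theorem 3.1, and apply Lemma 2 with $r=s^{1/3}$. Except with probability $O(s^{1/12})=O(a^6)$, the map $\phi$ is locally $\sqrt{1+s}$-Lipschitz along the whole arc $z_t$. The length of the arc up to time $t$ has second moment at most $t^2d$. Also, $|\tilde\phi|^2\lesssim a^{-4}$ everywhere. Taking $t=\sqrt a$ gives

$$
\mathbb E|\tilde\phi(z_t)-\tilde\phi(z_0)|^2\le(1+s)\,a\,d+O(a^2).
$$

Let $H_j$ be the squared norm of the degree $j$ Hermite component of $\tilde\phi$, and let $H_{\ge2}=\sum_{j\ge2}H_j$. The left side above equals

$$
2\sum_{j\ge1}(1-\cos^jt)H_j\ \ge\ a(1-a)(H_1+2H_{\ge2}).
$$

Hence $H_1+2H_{\ge2}\le d+O(a)$. On the other hand,

$$
H_1+H_{\ge2}=\tfrac12\mathbb E|\tilde\phi(z)-\tilde\phi(z')|^2\ge S(\hat M)\ge d-O(a).
$$

It follows that $H_{\ge2}\lesssim a$. Write $\mu+\Lambda z$ for the affine part of $\tilde\phi$. By Chebyshev's inequality and Lemma 4,

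$$
\gamma\left(|\phi-\mu-\Lambda z|>a^{1/4}\right)\lesssim a^{1/2}. \tag{9}
$$

Lemma 3 with $r=a^{1/8}$ gives $\|\nabla\phi-\Lambda\|\lesssim a^{1/8}$ outside a set of mass $O(a^{1/16})$. Some point satisfies both this bound and the bound of Theorem 3.1. Therefore $\Lambda$ is within $O(a^{1/8})$ of a matrix $\Lambda_0$ with orthonormal columns.

The covariance of $\tilde\phi$ is $\Lambda\Lambda^\top$ plus a positive semidefinite matrix of trace $H_{\ge2}$. With high probability, the empirical mean and covariance have errors $O(a^{-4}N^{-1/2})$. So the empirical covariance is within $O(a^{1/8})$ of the projector $\Lambda_0\Lambda_0^\top$, whose spectral gap is one. Consequently $P\Lambda$ is within $O(a^{1/8})=O(\alpha^2)$ of an orthogonal matrix $\Omega$. Combining this with (9) and $\mathbb E|z|^2=d$ gives (8). ∎

### 3.3 Walking on the support

We now invert the encoder on the support. The method is piecewise linear path following in the manner of Lemke (1965) and Katzenelson (1965), with the pivots read from the learned equations.

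Store one fresh sample $x_0$. Put $r=\alpha^{1/12}$, $n=\lceil r^{-2}\rceil$ and $t_j=j\pi/(2n)$. Let $\mathcal E_0$ be the linear part of $\mathcal E$. Given $\xi\in\mathbb R^d$, form the polygon with vertices

$$
\xi_j=\mathcal E(x_0)\cos t_j+\xi\sin t_j,\qquad j=0,\dots,n.
$$

Start at $x=x_0$, and do the following for $j=0,\dots,n-1$.

1. Find the unique $v\in T(x)$ with $\mathcal E_0v=\xi_{j+1}-\xi_j$.
2. If $[x,x+v]$ contains no singular point, move to $x+v$.
3. Otherwise let $x^*=x+\tau v$ be the first singular point. Find the unique $v'\in T(x^*)$, different from $v$, with $\mathcal E_0v'=\mathcal E_0v$ and $v'^\top(\nabla^2q)v'=0$ for all $q\in\mathcal Q$. Move to $x^*+(1-\tau)v'$.

The final point is $\hat g(\xi)$. If a step is undefined, or if $\dim T(x^*)\neq d+1$ in step 3, we return $x_0$.

In step 3 the candidates form a line $v+\lambda e$, so the quadratic equations involve only the scalar $\lambda$. Thus $\hat g$ can be evaluated in polynomial time.

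**Theorem 3.3.** *Suppose that $\mathcal E$ is an affine map satisfying (8). Then*

$$
TV\big((\mathcal E\circ g)_\#\gamma,\gamma\big)\lesssim\alpha^{1/4},
$$

*and, with high probability over $x_0$,*

$$
\gamma\{z':\hat g(\mathcal E(g(z')))\ne g(z')\}\lesssim\alpha^{1/48}.
$$

*Proof.* Rotating $\mathcal E$ and the input of $\hat g$ together changes neither claim, so assume $\Omega=I$. Let $F=\mathcal E\circ g$. Declare a region bad if it is uncovered or if $\|\nabla F-I\|>\alpha^{1/4}$ on it. Applying Lemma 3 to $F-\mathrm{id}$ with radius $\alpha^{1/2}$ shows that the bad mass is $O(\alpha^{1/4})=O(r^3)$.

For the first claim, let $\mathcal G$ be the set of $z$ such that $|F(z)-z|\le\alpha$, $|z|\le\alpha^{-1/4}$, and $B(z,2\alpha)$ lies in a good region. Its complement has mass $O(\alpha^{1/4})$. Two points of $\mathcal G$ with the same image are within $2\alpha$ of each other. They therefore lie in the same good region, and so coincide.

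By change of variables, the density of $F_\#(\gamma|_{\mathcal G})$ with respect to $\gamma$, at the point $F(z)$, is

$$
\frac{e^{(|F(z)|^2-|z|^2)/2}}{|\det\nabla F(z)|}\le1+O(\alpha^{1/4}).
$$

Thus $F_\#\gamma(E)\le\gamma(E)+O(\alpha^{1/4})$ for every Borel set $E$, which is the first claim.

For the second, write $x_0=g(z)$ and take $\xi=F(z')$. By Lemma 2 and (8), the following hold together, except with probability $O(r^{1/4}+n\alpha)=O(\alpha^{1/48})$:

- $|z|+|z'|\le r^{-1/4}$;
- every $z_{t_j}$ is $r$-safe;
- $|F(z_{t_j})-z_{t_j}|\le\alpha$ for every $j$.

We work on this event. We will lift the polygon to the latent space, and check that the algorithm follows the image of the lift.

The edge $[\xi_j,\xi_{j+1}]$ lies within $3\alpha+2r^{7/4}\le r/10$ of $F(z_{t_j})$. On $B_j=B(z_{t_j},r)$, the map $F-\mathrm{id}$ is $\frac12$-Lipschitz. By the contraction principle, every point of the edge has exactly one preimage in $B_j$. This preimage varies continuously and lies within $r/5$ of $z_{t_j}$. In particular, the preimage of $\xi_{j+1}$ also lies in $B_{j+1}$, so consecutive lifts agree at their common vertex. The full lift starts at $z$ and ends at $z'$.

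For each pattern $p$ and each unit $i$ with $u_i^p$ nonconstant, choose a hyperplane containing $\mathcal E(g_p(\{u_i^p=0\}))$. These finitely many hyperplanes contain the images under $F$ of all the kinks. Since $F$ is an invertible affine map on each good region, almost surely on our event no vertex $\xi_j$ lies on any of them.

Inside $B_j$ there is at most one kink. It is flat, and its image lies in one of these hyperplanes. Hence the lift of an edge has its endpoints in good regions and meets a kink at most once.

If the lift meets no kink, it is a straight segment in one covered region. By the first part of Theorem 2.2, steps 1 and 2 follow its image under $g$ exactly.

Suppose instead that it meets $Z_i$. It must cross to the other side. Otherwise it would stay in the closure of one region and be straight, and $u_i$ would be a nonzero affine function on it with an interior zero and no change of sign. Call the two regions $R_p$ and $R_{p'}$, in order of visit.

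By Theorem 2.2, the first singular point $x^*$ is the image of the crossing. The map $\mathcal E_0$ is invertible on both $T_p$ and $T_{p'}$. So by (3), the equations in step 3 have one solution in each of these spaces and no others. The incoming velocity $v\in T_p$ is not tangent to the image of the kink, so $v\notin T_{p'}$. The other solution $v'$ is therefore the outgoing velocity, and step 3 again follows the image of the lift.

By induction on $j$, the output is $g(z')$. Markov's inequality over $z$ completes the proof. ∎

The encoder is only approximate, but the walk makes no error in following the support. This is what allows a guarantee in total variation, and it gives our main result.

**Theorem 3.4.** *There is an algorithm with the following guarantee. It is given $d$, $K$, $\epsilon$, and independent samples from a $K$-transversal generator $g$ of full rank. It uses $(2DK/\epsilon)^{C}$ samples and real operations, where $C$ is an absolute constant. It returns an affine map $\mathcal E$ and a map $\hat g$ that can be evaluated within the same time bound. With probability at least $1-\epsilon$,*

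$$
TV(\hat g_\#\gamma,\ g_\#\gamma)\le\epsilon .
$$

*On the same event there is an orthogonal $\Omega$ such that, for all $z$ outside a set of mass $\epsilon$,*

$$
|\mathcal E(g(z))-\Omega z|\le\epsilon\qquad\text{and}\qquad\hat g(\mathcal E(g(z)))=g(z).
$$

*Proof.* The events used above hold together with probability at least $1-\epsilon$. Applying a map cannot increase total variation. With $F=\mathcal E\circ g$, Theorem 3.3 therefore gives

$$
TV(\hat g_\#\gamma,g_\#\gamma)\le TV(\gamma,F_\#\gamma)+\gamma(\hat g\circ F\ne g)\lesssim\alpha^{1/48}.
$$

Take $\alpha$ to be a sufficiently large fixed power of $\epsilon/(2DK)$. The remaining claims then follow from (8) and Theorem 3.3.

We use $5N+1$ samples. The objective (4) is convex, with polynomially bounded domain and Lipschitz constant, so projected subgradient descent solves it in polynomially many steps. The projection clips the negative eigenvalues of $M$ and then rescales $\theta$. Everything else consists of linear algebra and polynomially many searches for singular points on a segment. ∎

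**Corollary 3.1 (Smoothed generators).** *Fix any weights in (1) for which $A$ is injective. Let the biases be independent with densities at most $1/\rho$. Suppose that the preactivations are almost surely $B$-Lipschitz, or more generally that $\mathbb E\,\kappa(z)^8\le B^8$. Then, with probability at least $1-2\epsilon$, the law $g_\#\gamma$ is learned to total variation error $\epsilon$ with $\mathrm{poly}(D,B,1/\rho,1/\epsilon)$ samples and real operations.*

*Proof.* Combine Lemma 1 with Theorem 3.4, using $k\le D$. ∎

For the residual network (2), whatever its biases, we may take

$$
B=\|V_0\|\cdot\max_\ell\|W_\ell\|\cdot\prod_{\ell=1}^L\left(1+\|V_\ell\|\|W_\ell\|\right).
$$

With bounded weights and residual branches scaled by $1/L$, this stays bounded at every depth. The corollary needs no lower bound on how often a unit is active, on the angles between weight vectors, or on the singular values of $A$.

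## Appendix A: Proofs of the lemmas

*Proof of Lemma 1.* Fix $z$. Given $b_1,\dots,b_{j-1}$, the variable $u_j(z)$ has density at most $1/\rho$. Hence, for $i<j$,

$$
\mathbb P(|u_j(z)|\le\delta)\le\frac{2\delta}\rho,\qquad \mathbb P(|u_i(z)|\le\delta,\ |u_j(z)|\le\delta)\le\left(\frac{2\delta}\rho\right)^2. \tag{10}
$$

By Fubini's theorem, the kinks are almost surely null.

Let $z$ lie in a region. Order the units by the distance from $z$ to their kinks, and let $i,j$ be the first two, at distances $r_1\le r_2$. If there is no second kink, set $r_2=\infty$. In the open ball of radius $r_2$, only unit $i$ can change sign. All preactivations are thus $\kappa(z)$-Lipschitz on the closure of this ball. It follows that $|u_i(z)|\le\kappa(z)r_1$, and that $|u_j(z)|\le\kappa(z)r_2$ when $r_2$ is finite.

Let $p_1(r)$ and $p_2(r)$ be the two masses in Definition 2.1, and let $\lambda=2kB/\rho$. For $r\le1$, the event $\kappa(z)>Br^{-1/5}$ has probability at most $r^{8/5}$. Using (10) with $\delta=Br^{4/5}$ gives

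$$
\mathbb Ep_1(r)\le r^{8/5}+\lambda r^{4/5},\qquad \mathbb Ep_2(r)\le(1+\lambda^2)r^{8/5}.
$$

Let $X$ be the sum of $r^{-1/2}p_1(r)+r^{-3/2}p_2(r)$ over $r=1,\frac12,\frac14,\dots$. Then

$$
\mathbb EX\le(2+\lambda+\lambda^2)\sum_{t\ge0}2^{-t/10}\le30(1+\lambda)^2.
$$

Since $p_1$ and $p_2$ are nondecreasing, the generator is $\max(1,3X)$-transversal. Markov's inequality finishes the proof. ∎

For the next two proofs we note that, if $|e|\le1$, then Cauchy–Schwarz gives

$$
\mathbb P_{z\sim\gamma}(z+e\in E)\le e^{|e|^2/2}\gamma(E)^{1/2}\le2\gamma(E)^{1/2}. \tag{11}
$$

We write $e_1,\dots,e_d$ for the coordinate vectors.

*Proof of Lemma 2.* For the first claim we may assume $\sqrt d\,r\le1$, since otherwise the bound is trivial. Outside a set of mass $O(r^{3/2})$, the ball $B(z,\sqrt d\,r)$ meets the kink of at most one unit. That unit's preactivation is affine on the ball. So each region that meets the ball either contains it or agrees on it with an open halfspace.

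The smaller ball $B(z,r)$ lies in the convex hull of the $2d$ points $z\pm\sqrt d\,r\,e_i$. Every region that meets it therefore contains one of these points. By (11), the probability that any of them lies in a bad region is at most $4d\beta^{1/2}$.

For the second claim, take a grid of $O(r^{-5/4})$ times in $[0,\pi/2]$ with spacing at most $r^{5/4}$. By the first claim, the corresponding points are all $2r$-safe except with probability $O(r^{-5/4}r^{3/2})=O(r^{1/4})$. Markov's inequality gives $|z|+|z'|\le r^{-1/4}$ except with probability $O(r^{1/4})$. The speed of the arc is at most $|z|+|z'|$. Every point of the arc is then within $r$ of a $2r$-safe point, and so is $r$-safe. ∎

*Proof of Lemma 3.* By Definition 2.1 and (11), the following holds outside a set of mass $O(r^{1/2}+\beta^{1/2})$: the ball $B(z,r)$ lies in one region, and $|f|\le\lambda$ at the points $z,z+re_1,\dots,z+re_d$. Each column of $\nabla f(z)$ then has norm at most $2\lambda/r$. ∎

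*Proof of Lemma 4.* Since $A$ is injective, there is an affine map $\pi$ with $\pi(g(z))=z$. Let $\pi_0$ be its linear part, and put $\Pi=\pi_0\Sigma^{1/2}$ and $\bar z=\pi(\bar x)$.

The plane of a covered region lies in the affine hull of the samples, because $\mathcal Q$ contains the equations of that hull. On the hull we have $x=\bar x+\Sigma^{1/2}y$, which gives $z=\Pi y+\bar z$. The matrix $\Pi\Pi^\top$ is the empirical covariance of the latent samples. Therefore $\|\Pi\|_F^2+|\bar z|^2$ is their mean squared norm, which has expectation $d$. Markov's inequality gives the bound $R$.

For the tail bound, add a fresh sample $x$ and consider the $N+1$ vectors $(1,x_1),\dots,(1,x_N),(1,x)$. Their leverage scores sum to at most $D+1$. By exchangeability, the last score has expectation at most $(D+1)/(N+1)$.

This score is $1$ if $x$ is outside the affine hull of the other samples. Otherwise, by the Sherman–Morrison formula, it is $t/(1+t)$ with $t=(1+|y|^2)/N$. In both cases, $|y|>\lambda$ forces it to be at least $\lambda^2/(2N)$. Hence $\mathbb E\,\gamma(|y|>\lambda)\le2(D+1)/\lambda^2$, and Markov's inequality applies once more. ∎

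## Appendix B: Remarks on the model

- **Arithmetic.** A real operation is an arithmetic operation, a comparison, a Gaussian draw, an evaluation of $\exp$ or $\log$, or the extraction of a real root of a univariate polynomial of degree at most $2D$. Root extraction gives eigenvalues and singular points. Some form of exactness is needed to learn a singular measure with real parameters in total variation. We do not prove bounds on bit complexity or tolerance to noisy samples.

- **Other architectures.** Leaky rectifiers can replace rectifiers in (2), since this changes $(z,h)$ by an invertible triangular affine map. Some networks without skip connections also have full rank. An example is a composition of concatenated layers $x\mapsto(\mathrm{relu}(Wx+b),\mathrm{relu}(-Wx-b))$ with injective $W$ (Shang et al., 2016). Each pair counts as one unit, and the input of each layer is an affine function of its output.

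- **Known lower bounds.** The hard generators of Chen et al. (2022) have the form (1), with $A$ having a kernel of at most logarithmic dimension. Their bound concerns statistical queries and unperturbed parameters, and our algorithm is not a statistical query algorithm. Daniely et al. (2023) prove conditional hardness of supervised learning for smoothed depth-three networks with a single output. This suggests that smoothing has to be combined with some condition such as full rank. Our results leave open the smoothed problem without that condition.

- **Observed inputs.** If $z$ is observed along with the output, we can append it to the output and use the exact encoder. It then suffices that the $k$ columns of $A$ that multiply $h$ are independent. For a $K$-transversal network of any depth, Theorem 3.3 gives in time polynomial in $D$, $d$, $K$ and $1/\epsilon$ a predictor that equals the network exactly on all but an $\epsilon$ fraction of Gaussian inputs.
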